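\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\xinit}{x_{\mathrm{init}}}
\newcommand{\tend}{t_{\mathrm{end}}}

\title{Why Does SAM Align with the Top Eigenvector?\\ A Short Proof via One Potential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sharpness-Aware Minimization (SAM) keeps moving after it reaches a manifold of minimizers. Wen, Ma and Li proved that, with full batches, this motion follows the Riemannian gradient flow of the largest Hessian eigenvalue. Their proof is long because the gradient must be shown to align with the top eigenvector, and to stay aligned, while it oscillates and is perturbed at every step. This paper gives a short proof of the whole theorem, with the same range of hyperparameters and the same error bounds. The new ingredient is an explicit potential that never decreases under SAM on a quadratic loss, once it is positive. The potential is Lipschitz, so passing to a general loss costs one additive error term.
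\end{abstract}

\section{Introduction}

For a loss $L:\R^D\to\R$, a learning rate $\eta$ and a perturbation radius $\rho$, full-batch SAM \citep{foret} is the iteration
\begin{equation}\label{eq:sam}
x(t+1)=x(t)-\eta\nabla L\bigl(x(t)+\rho g(t)\bigr),\qquad g(t)=\frac{\nabla L(x(t))}{\norm{\nabla L(x(t))}}.
\end{equation}
The main theorem of \citet[Theorem 4.5]{wen} describes its trajectory when the minimizers of $L$ form a manifold. In Phase I, SAM behaves like gradient flow and comes within $O(\eta\rho)$ of the manifold. In Phase II, which lasts $\Theta(1/(\eta\rho^2))$ steps, it drifts along the manifold and decreases $\lambda_1(\nabla^2L)$.

The drift follows from a Taylor expansion once $g(t)$ is known to be close to a top eigenvector of the Hessian. Proving this alignment is the difficulty. Neither the top component of the gradient nor its angle to the top eigenvector is monotone, even for a quadratic loss. The original argument therefore finds a subsequence of steps along which the top component grows. It then redoes each part of that analysis with error terms, using more than twenty-five lemmas in all.

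We make the following contributions.
\begin{enumerate}
\item For quadratic losses we give a potential $W$ that, once positive, increases at \emph{every} step until it equals $1$, its value on the aligned oscillation (Theorem~\ref{thm:quad}). The proof rests on one scalar identity.
\item We deduce the theorem of \citet{wen} at full strength (Theorem~\ref{thm:main}), using one further lemma, a Taylor expansion of a single step (Lemma~\ref{lem:step}).
\end{enumerate}
Table~\ref{tab} shows what is replaced. The separate theorem of \citet{wen} on batch size one is not treated here.

\begin{table}[h]
\centering\small
\begin{tabular}{p{3.1cm}|p{6.1cm}p{4.6cm}}
\hline
Task & \citet{wen} & This paper\\
\hline
Reach the manifold & Loss decrease, then norm decrease, then one invariant set per eigenvalue & One recursion, \eqref{eq:radius}\\
Control overshooting & Nested cases and four auxiliary algebraic lemmas & One factor of $W$, \eqref{eq:G}\\
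Grow the top component & One-step and two-step estimates along a subsequence & One inequality, \eqref{eq:key}\\
Pass to general losses & Surrogate iterates, two-step coupling, eigenvalue clustering & Lipschitz continuity of $W$, \eqref{eq:noisy}\\
\hline
\end{tabular}
\caption{\textbf{The two proofs compared.}}\label{tab}
\end{table}

\section{Related Works}

\paragraph{Dynamics near a Manifold of Minimizers.}
\citet{li} study SGD through its image under the limit map of gradient flow. \citet{arora} apply this method to normalized gradient descent, whose motion across the manifold they compare to a power iteration, and \citet{wen} adapt their analysis to SAM. Later work studies the role of normalization in SAM \citep{dai} and a stochastic differential equation model of it \citep{luo}. Sharpness reduction has also been analyzed for normalized gradient descent with diminishing steps \citep{josz} and for gradient descent with large steps \citep{macdonald}. We know of no proof of Theorem~\ref{thm:main} other than the original one.

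\paragraph{Comparison with \citet{wen}.}
We keep the outer frame that they share with \citet{arora}: the two phases, the limit map, the rescaled variable $z$ below, and the Taylor expansion that identifies the drift. The final contraction of the lower eigencomponents (Step 3 in Appendix~\ref{app:two}) also appears in their proof. What is new is the argument that brings the iterate to the region where this contraction holds, and keeps it there.

\paragraph{Comparison with \citet{bartlett}.}
For quadratic losses, \citet{bartlett} prove convergence to a two-cycle along the top eigenvector. They observe that SAM, up to alternating signs, is gradient descent on a function $J$. We borrow $J$ and the radii $\beta_i$ from them. Their function has a critical point along every eigenvector, so its descent alone does not select the top one, and they separately track ratios of coordinates. For general losses they compute one step from an already aligned point. Our potential multiplies $e^{-J/\mu^2}$ by two elementary factors. The product vanishes at all the unwanted critical points and is still monotone.

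\section{Notations and Assumptions}

We write $\norm{\cdot}$ for the Euclidean norm and $\partial F$ for a Jacobian. The vector $\nabla^3L(x)[u,u]$ is the second derivative of $\nabla L$ in direction $u$. Eigenvalues are listed in decreasing order, with $\lambda_2=0$ if $D=1$. Following \citet{wen}, we let $g(t)$ be an arbitrary unit vector when $\nabla L(x(t))=0$. The next two assumptions are theirs.

\begin{assumption}\label{as:manifold}
The loss $L$ is $\mathcal C^4$. The set $\Gamma\subset\R^D$ is a $\mathcal C^2$ submanifold of dimension $D-M$, where $1\le M\le D$. Each point of $\Gamma$ is a local minimizer of $L$ at which $\nabla^2L$ has rank $M$.
\end{assumption}

\begin{assumption}\label{as:gap}
On $\Gamma$ we have $\lambda_1(\nabla^2L)>\lambda_2(\nabla^2L)$.
\end{assumption}

Let $\phi(x,\tau)$ be the gradient flow of $L$ started at $x$, and let $\Phi(x)=\lim_{\tau\to\infty}\phi(x,\tau)$. Let $U$ be the set of points for which this limit exists and lies in $\Gamma$. We use two standard facts, neither of which concerns SAM. The original proof also takes both from the literature.

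\begin{fact}[{\citealp[Lemma B.15]{arora}; see also \citealp{falconer}}]\label{fact:phi}
Under Assumption~\ref{as:manifold}, $U$ is open and $\Phi$ is $\mathcal C^2$ on $U$.
\end{fact}

\begin{fact}[\citealp{magnus}]\label{fact:eig}
A simple eigenvalue of a symmetric matrix and its eigenprojection $vv^\top$ are smooth functions of the matrix. The derivative of the eigenvalue in direction $E$ is $v^\top Ev$.
\end{fact}

\paragraph{Coordinates near the Manifold.}
For $x\in U$ we set
\[
p=\Phi(x),\qquad d=\norm{x-p},\qquad A=\nabla^2L(p),\qquad z=\frac{A(x-p)}{\eta\rho},\qquad r=\norm z,\qquad u=\frac zr,
\]
with $u=g$ if $z=0$. The eigenvalues and orthonormal eigenvectors of $A$ are $\lambda_i$ and $v_i$. We put $z_i=\ip z{v_i}$ and $u_i=\ip u{v_i}$. The orthogonal projection onto the tangent space $T_p\Gamma$ is $P_p$. Values at $x(t)$ are written $p(t)$, $z(t)$, and so on.

\paragraph{Usage of $O(\cdot)$ Notation.}
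Throughout, $0<\eta,\rho\le1/e$ and $\ell=\ln(1/(\eta\rho))$. Constants and smallness thresholds may depend on $L$, $\Gamma$, the initialization $\xinit$, and the fixed numbers $T,T',c_0$ below. They never depend on $\eta$, $\rho$ or $t$. The letters $c$ and $C$ denote positive constants that may change between formulas.

\section{Implicit Bias of Full-Batch SAM}

Section~\ref{sec:main} states the theorem. Section~\ref{sec:overview} introduces the potential and outlines the proof.

\subsection{SAM Follows the Gradient Flow of the Top Eigenvalue}\label{sec:main}

Fix $\xinit\in U$, and fix $T>0$ such that the limiting flow
\begin{equation}\label{eq:ode}
\dot X=-\tfrac12P_X\nabla\lambda_1(\nabla^2L(X)),\qquad X(0)=\Phi(\xinit),
\end{equation}
has a solution $X:[0,T]\to\Gamma$. Put $\tend=\lceil T/(\eta\rho^2)\rceil$. Phase II uses the non-degeneracy assumption of \citet{wen}. They also require the step $t_*$ to come after Phase I, which we do not need.

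\begin{assumption}\label{as:nondeg}
For fixed constants $c_0,T'>0$, there is a step $t_*\le T'\ell/\eta$ at which
\begin{equation}\label{eq:nondeg}
|\ip{x-p}{v_1}|\ge c_0\rho^2\qquad\text{and}\qquad\norm{x-p}\le\lambda_1\eta\rho-c_0\rho^2.
\end{equation}
\end{assumption}

\begin{theorem}[Main; \citealp{wen}]\label{thm:main}
Let Assumptions~\ref{as:manifold} and~\ref{as:gap} hold, and run \eqref{eq:sam} from $x(0)=\xinit\in U$. If $\eta\ln(1/\rho)$ and $\rho/\eta$ are sufficiently small, the following hold.
\begin{itemize}
\item Phase I (Theorem~\ref{thm:one}). The iterates follow the gradient flow of $L$ and come within $O(\eta\rho)$ of $\Gamma$ in $O(\ln(1/\rho)/\eta)$ steps.
\item Phase II (Theorem~\ref{thm:two}). Under Assumption~\ref{as:nondeg}, they stay within $O(\eta\rho)$ of $\Gamma$ up to step $\tend$ and track \eqref{eq:ode}. In particular,
\[
\norm{x(\tend)-X(T)}=O(\eta\ln(1/\rho)).
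\]
The gradient $\nabla L(x(\tend))$ makes an angle $O(\rho)$ with the top eigenspace of $\nabla^2L(x(\tend))$.
\end{itemize}
\end{theorem}

The quantitative forms of both phases are stated and proved in Appendix~\ref{app:general}.

\subsection{Analysis Overview: One Potential Forces Alignment}\label{sec:overview}

\paragraph{The Quadratic Map.}
Let $A$ be positive semidefinite of rank $M$, with nonzero eigenvalues in $[\mu,\zeta]$, and let $\eta\zeta\le1/2$. On a quadratic loss with Hessian $A$, SAM sends $z=ru$ to
\begin{equation}\label{eq:S}
S(z)=z-\eta Az-A^2u=-\sum_{i=1}^Mm_iu_iv_i,\qquad m_i=\lambda_i^2-(1-\eta\lambda_i)r.
\end{equation}
Since $m_i$ increases with $\lambda_i$,
\begin{equation}\label{eq:order}
\mu^2-(1-\eta\mu)r\le m_i\le m_j\le\lambda_j^2\qquad(j\le i\le M).
\end{equation}
With $\beta_i=\lambda_i^2/(2-\eta\lambda_i)$, the definition of $m_i$ reads
\begin{equation}\label{eq:reflect}
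m_i-\beta_i=-(1-\eta\lambda_i)(r-\beta_i).
\end{equation}
So $m_i$ is obtained by reflecting $r$ about $\beta_i$ and contracting slightly. The aligned oscillation is the two-cycle $\pm\beta_1v_1$.

\paragraph{The Potential.}
For $z$ in the range of $A$, define
\begin{equation}\label{eq:W}
J(z)=\sum_{i=1}^M\frac{z_i^2}{2\beta_i}-\norm z+\frac{\beta_1}2,\qquad
W(z)=\frac{|z_1|\,(2\beta_1-\norm z)}{\beta_1^2}\,e^{-J(z)/\mu^2}.
\end{equation}
Up to scaling and an additive constant, $J$ is the function of \citet{bartlett}. The idea behind $W$ is as follows. By \eqref{eq:reflect}, a positive value of the product $|z_1|(2\beta_1-\norm z)$ can decrease only when $\norm{S(z)}$ exceeds $m_1$. In that case $J$ drops by at least the excess, and the exponential makes up the loss.

\begin{theorem}\label{thm:quad}
Suppose in addition that $\lambda_1-\lambda_2\ge\mu$. There is $c=c(\mu,\zeta)>0$ such that every $z$ in the range of $A$ with $W(z)>0$ satisfies $(\norm z/\beta_1-1)^2\le1-W(z)$ and
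\begin{equation}\label{eq:key}
W(S(z))\ge W(z)+c\min\{W(z),\eta\}\,\bigl(1-W(z)\bigr).
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:quad}.

\paragraph{From Quadratic to General Losses.}
For a general loss, \eqref{eq:key} holds up to an error $O(\rho)$. The two conditions in \eqref{eq:nondeg} bound the two factors $|z_1|$ and $2\beta_1-\norm z$ from below, and give $W=\Omega(\rho/\eta)$. Both $W$ and $\eta$ are then much larger than $\rho$, so $W$ climbs close to $1$ and stays there. This holds $\norm z$ near $\beta_1$, where the lower eigencomponents contract to size $O(\rho)$. From then on, $p(t)$ is an approximate Euler scheme for \eqref{eq:ode} with step size $\eta\rho^2$.

\section{Conclusion}

Alignment in full-batch SAM follows from a one-step inequality for an explicit Lipschitz function. The same inequality gives the growth of the top component, the approach to the two-cycle, and stability throughout Phase II. It does not show that Assumption~\ref{as:nondeg} holds for most initializations. That would require control of the top component during Phase I, which we leave open.

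\appendix

\section{Proof Setups}\label{app:setup}

Let $K\subset\Gamma$ be compact, and let $K^h$ be its closed $h$-neighborhood. Choose a compact neighborhood $N\subset U$ of $K$ and constants $0<\mu<\zeta$ such that the top $M$ eigenvalues of $\nabla^2L$ lie in $[\mu,\zeta]$ on $N$. Under Assumption~\ref{as:gap} we also arrange that the top eigengap is at least $\mu$ on $N$. Lipschitz constants and Taylor remainders are uniform on $N$ by compactness.

Since $\Phi$ is Lipschitz on $N$ and fixes $K$, for small $h$ both $K^{2h}$ and $\Phi(K^{2h})$ lie in $N$, and $d=O(h)$ on $K^h$. A superscript $+$ denotes the value after one step of SAM. Given $h$, we take $\eta$ and $\rho$ so small that $\eta\zeta\le1/2$, $\rho\le h$, and
\begin{equation}\label{eq:nojump}
\norm{x^+-x}\le h/2\qquad\text{for }x\in K^h.
\end{equation}
We use Gr\"onwall's inequality in the following form: if $e(t)\ge0$ and $e(t+1)\le(1+Cs)e(t)+s\delta$, then $e(t)\le\exp(Cst)\,(e(0)+st\delta)$.

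\begin{lemma}[One step]\label{lem:step}
For small $h$ and all $x\in K^h$, we have $\mu d/2\le\eta\rho r\le\zeta d$ and $g=u+O(d)$. Moreover,
\begin{align}
p^+-p&=-\tfrac12\eta\rho^2P_p\nabla^3L(p)[u,u]+O\bigl(\eta\rho d+\eta\rho^3+\eta^2(d+\rho)^2\bigr),\label{eq:p}\\
z^+&=S(z)+O\bigl((d+\rho)^2/\rho\bigr).\label{eq:z}
\end{align}
The implied constants do not depend on $h$. In particular,
\begin{equation}\label{eq:near}
r=O(1)\quad\Longrightarrow\quad d=O(\eta\rho),\quad p^+=p+O(\eta\rho^2),\quad z^+=S(z)+O(\rho).
\end{equation}
\end{lemma}

\begin{proof}
The map $\Phi$ is constant along gradient flow, so $\partial\Phi\,\nabla L=0$ on $U$. Differentiating at $p$ gives $\partial\Phi(p)A=0$. Since $\nabla L$ vanishes on $\Gamma$ and $A$ has rank $M$, we have $\ker A=T_p\Gamma$. On this space $\partial\Phi(p)$ is the identity, because $\Phi$ fixes $\Gamma$. Hence $\partial\Phi(p)=P_p$.

Expanding the equality $\Phi(x)=\Phi(p)$ at $p$ now gives $P_p(x-p)=O(d^2)$. Thus $\zeta d\ge\norm{A(x-p)}\ge\mu(d-O(d^2))\ge\mu d/2$. Together with $\nabla L(x)=A(x-p)+O(d^2)$, this gives $g=u+O(d)$ when $d>0$. When $d=0$, we have $g=u$ by definition.

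Next, $x^+-x=O(\eta(d+\rho))$. Expanding $\Phi$ and $\nabla L$ at $x$ yields
\[
p^+-p=-\eta\,\partial\Phi(x)\Bigl(\nabla L(x)+\rho\nabla^2L(x)g+\tfrac12\rho^2\nabla^3L(x)[g,g]\Bigr)+O\bigl(\eta\rho^3+\eta^2(d+\rho)^2\bigr).
\]
The first term vanishes. The second is $O(\eta\rho d)$, because $\partial\Phi(p)A=0$. In the third, replacing $(x,g)$ by $(p,u)$ costs $O(\eta\rho^2d)$. This proves \eqref{eq:p}.

By \eqref{eq:p}, both $p^+-p$ and $A^+-A$ are $O(\eta(d+\rho)^2)$. Also $\nabla L(x+\rho g)=A(x-p+\rho u)+O((d+\rho)^2)$. Therefore
\[
A^+(x^+-p^+)=A(x-p)-\eta A^2(x-p+\rho u)+O\bigl(\eta(d+\rho)^2\bigr).
\]
Dividing by $\eta\rho$ gives \eqref{eq:z}.
\end{proof}

\section{Analysis on Quadratic Loss (Proof of Theorem~\ref{thm:quad})}\label{app:quad}

\begin{proof}[Proof of Theorem~\ref{thm:quad}]
In this proof a prime denotes the value at $S(z)$, and constants depend only on $\mu$ and $\zeta$. Note that $\mu^2/2\le\beta_i\le\beta_1\le\zeta^2$. Put
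\[
\sigma=r/\beta_1-1,\qquad\cos\theta=|u_1|,\qquad\bar m=\sum_{i=1}^Mu_i^2m_i.
\]
Since $W>0$, we have $0<r<2\beta_1$, that is, $|\sigma|<1$. By \eqref{eq:reflect}, $0<m_1<2\beta_1$. Since $(r')^2=\sum_iu_i^2m_i^2$, Jensen's inequality and \eqref{eq:order} give
\begin{equation}\label{eq:rprime}
\bar m\le r'\le\max\{m_1,\,r-\mu^2\}<2\beta_1.
\end{equation}

\emph{Step 1: The size of $1-W$.} We can rewrite \eqref{eq:W} as
\[
W=\cos\theta\,(1-\sigma^2)\,e^{-J/\mu^2},\qquad
J=\frac{\beta_1\sigma^2}2+r^2\sum_{i=2}^Mu_i^2\Bigl(\frac1{2\beta_i}-\frac1{2\beta_1}\Bigr).
\]
So $0\le J\le C(\sigma^2+\sin^2\theta)$, and the three factors of $W$ lie in $(0,1]$. This gives $\sigma^2\le1-W$. Using $\sigma^2(1-\cos\theta)\le1-\cos\theta\le\sin^2\theta$, it also gives
\begin{equation}\label{eq:deficit}
1-W\le(1-\cos\theta)+\sigma^2+J/\mu^2\le C(\sin^2\theta+\sigma^2\cos\theta).
\end{equation}

\emph{Step 2: The decrease of $J$ pays for overshooting.} By \eqref{eq:reflect}, $(m_i-\beta_i)^2\le(r-\beta_i)^2$. Equivalently, $(m_i^2-r^2)/(2\beta_i)\le m_i-r$. Averaging with weights $u_i^2$ and adding $r-r'$ gives $J'-J\le\bar m-r'$. Define
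\[
G=\frac{2\beta_1-r'}{2\beta_1-m_1}\,e^{(J-J')/\mu^2}.
\]
Using $\ln a\ge1-1/a$, we get
\begin{equation}\label{eq:G}
\ln G\ \ge\ \frac{m_1-r'}{2\beta_1-r'}+\frac{r'-\bar m}{\mu^2}\ \ge\ \frac{m_1-\bar m}{2\beta_1}.
\end{equation}
To check the second inequality, suppose first that $r'\le m_1$. Then both numerators are nonnegative and both denominators are at most $2\beta_1$. If instead $r'>m_1$, then \eqref{eq:rprime} forces $2\beta_1-r'\ge\mu^2$. The sum is then at least $(m_1-\bar m)/\mu^2$, which suffices because $m_1\ge\bar m$.

For $i\ge2$ we have $m_1-m_i\ge\lambda_1^2-\lambda_i^2\ge\mu^2$. Hence $m_1-\bar m\ge\mu^2\sin^2\theta$, and $G\ge1+c\sin^2\theta$.

\emph{Step 3: The increase of $W$.} The top component of $S(z)$ has absolute value $m_1\cos\theta$, so
\[
W'=\cos\theta\cdot\frac{m_1(2\beta_1-m_1)}{\beta_1^2}\cdot e^{-J/\mu^2}\cdot G.
\]
By \eqref{eq:reflect}, the fraction equals $1-(1-\eta\lambda_1)^2\sigma^2\ge1-\sigma^2+\eta\mu\sigma^2$. Since $J\le C$,
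\[
W'\ge(W+c\eta\sigma^2\cos\theta)(1+c\sin^2\theta)\ge W+c\min\{W,\eta\}\,(\sin^2\theta+\sigma^2\cos\theta).
\]
Now \eqref{eq:deficit} gives \eqref{eq:key}.
\end{proof}

\section{Analysis on General Loss (Proof of Theorem~\ref{thm:main})}\label{app:general}

We state the two phases quantitatively and then prove them in turn.

\begin{theorem}[Phase I]\label{thm:one}
Let Assumption~\ref{as:manifold} hold and let $x(0)=\xinit\in U$. There is a constant $T_1$ such that, for every fixed $T'>T_1$ and all sufficiently small $(\eta+\rho)\ell$, the following hold.
\begin{enumerate}
\item[(a)] The error $\norm{x(t)-\phi(\xinit,\eta t)}$ is $O(\eta+\rho)$ on any fixed bounded range of $\eta t$. It tends to $0$ uniformly over $\eta t\le T'\ell$ as $(\eta+\rho)\ell\to0$.
\item[(b)] For $\eta t\le T'\ell$, we have $x(t)\in U$ and $\norm{p(t)-\Phi(\xinit)}=O((\eta+\rho)\ell)$.
\item[(c)] For $T_1\ell\le\eta t\le T'\ell$, we have $d(t)=O(\eta\rho)$.
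\item[(d)] At the same steps, $\bigl(\sum_{i=j}^M\lambda_i^2\ip{x-p}{v_i}^2\bigr)^{1/2}\le\eta\rho\lambda_j^2+O(\eta\rho^2)$ for all $j\le M$.
\end{enumerate}
\end{theorem}

We never use part (d). It is included because it belongs to the Phase I theorem of \citet{wen}.

\begin{theorem}[Phase II]\label{thm:two}
Let Assumptions~\ref{as:manifold} and~\ref{as:gap} hold, and let $\eta\ln(1/\rho)$ and $\rho/\eta$ be sufficiently small. Suppose that a trajectory of \eqref{eq:sam} satisfies \eqref{eq:nondeg} and $\norm{p-X(0)}=O(\eta\ell)$ at some step $t_*\le T'\ell/\eta$. Then for $t_*\le t\le\tend$,
\[
d(t)=O(\eta\rho),\qquad\norm{x(t)-X(\min\{\eta\rho^2t,T\})}=O(\eta\ell).
\]
Moreover, there is $t_a=O(\ell/\eta)$ such that at all steps $t_a\le t\le\tend$,
\[
|\ip{x-p}{v_1}|=\Theta(\eta\rho),\qquad|\ip{x-p}{v_j}|=O(\eta\rho^2)\quad(2\le j\le M),
\]
and $\nabla L(x)$ makes an angle $O(\rho)$ with the top eigenspaces of both $\nabla^2L(p)$ and $\nabla^2L(x)$.
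\end{theorem}

\subsection{Phase I (Proof of Theorem~\ref{thm:one})}

\begin{proof}
Let $p_0=\Phi(\xinit)$ and take $K=\{p_0\}$.

\emph{Step 1: Contraction near the manifold.} Let $x\in K^h$. By \eqref{eq:order}, $\norm{S(z)}\le\max\{\zeta^2,(1-\eta\mu)r-\mu^2\}$. Since $d=O(h)$ and $d=O(\eta\rho r)$, the error in \eqref{eq:z} is $O(h\eta r+\rho)$. Fix $h$ so small that, for small $\rho$, this error is at most $\eta\mu r/2+\mu^2$. Then
\begin{equation}\label{eq:radius}
r^+\le\max\{2\zeta^2+r/4,\ (1-\eta\mu/2)r\}\le\max\{4\zeta^2,\ (1-\eta\mu/2)r\}.
\end{equation}
Also $p^+-p=O(\eta(\eta+\rho))$ by \eqref{eq:p}.

\emph{Step 2: Following gradient flow.} Fix a small $\delta>0$, and any $\tau_0$ such that $\norm{\phi(\xinit,\tau)-p_0}\le\delta$ for all $\tau\ge\tau_0$. Put $t_0=\lceil\tau_0/\eta\rceil$. On a compact neighborhood in $U$ of the arc $\phi(\xinit,[0,\tau_0+1])$, SAM reads $x^+=x-\eta\nabla L(x)+O(\eta\rho)$. Gr\"onwall's inequality gives $x(t)=\phi(\xinit,\eta t)+O(\eta+\rho)$ for $t\le t_0$. As $\Phi=p_0$ on the arc, $p(t)=p_0+O(\eta+\rho)$ for these $t$. In particular $\norm{x(t_0)-p_0}\le2\delta$, so $x(t_0)\in K^h$ and $\eta\rho\,r(t_0)\le C\delta$.

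Suppose that $x(t_0),\dots,x(t)\in K^h$ and $\eta t\le T'\ell$. By Step 1,
\[
r(t)\le\max\{4\zeta^2,\ (1-\eta\mu/2)^{t-t_0}r(t_0)\},\qquad p(t)=p_0+O((\eta+\rho)\ell).
\]
Hence $\norm{x(t)-p_0}\le C\delta+O((\eta+\rho)\ell)$, with $C$ independent of $\delta$. This is at most $h/2$ when $\delta$, and then $(\eta+\rho)\ell$, are small. So $x(t+1)\in K^h$ by \eqref{eq:nojump}, and by induction the bounds hold for all $t_0\le t\le T'\ell/\eta$.

This proves (b). It also proves (a), since $\delta$ can be arbitrarily small and $\tau_0$ arbitrarily large. As $r(t_0)=O(e^\ell)$, we have $r(t)\le4\zeta^2$ once $\eta t\ge2\ell/\mu+O(1)$. This gives (c) with $T_1=3/\mu$.

\emph{Step 3: Part (d).} Put $q=1-\mu^2/(4\zeta^2)$ and fix $n$ with $4\zeta^2q^n\le\mu^2$. For $t-n\le s\le t$ we have $r(s)\le4\zeta^2$. So \eqref{eq:near} gives $A(s)=A(t)+O(\eta\rho^2)$, and it remains valid at these steps with $S$ formed from the fixed matrix $A(t)$. Let $a(s)$ be the norm of the projection of $z(s)$ onto the span of $v_j(t),\dots,v_M(t)$. By \eqref{eq:order} and $r-\mu^2\le qr$,
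\[
a(s+1)\le\max\{\lambda_j(t)^2,\ q\,a(s)\}+O(\rho).
\]
Iterating $n$ times gives $a(t)\le\lambda_j(t)^2+O(\rho)$. Multiplying by $\eta\rho$ proves (d).
\end{proof}

\subsection{Phase II (Proof of Theorem~\ref{thm:two})}\label{app:two}

\begin{proof}
Take $K=X([0,T])$. Since $\rho\le\eta$, we have $\ell\le2\ln(1/\rho)$, so $\eta\ell$ is small and $x(t_*)\in K^h$. Let $\bar t\le\tend$ be maximal with $x(t_*),\dots,x(\bar t)\in K^h$. We work with steps in $[t_*,\bar t]$ and show at the end that $\bar t=\tend$. Let $W(t)$ be the potential \eqref{eq:W} of $z(t)$, formed with the matrix $A(t)$.

\emph{Step 1: The potential starts at $\Omega(\rho/\eta)$.} At step $t_*$, put $y=(x-p)/(\eta\rho)$ and $\kappa=c_0\rho/\eta$. Then $z=Ay$, and \eqref{eq:nondeg} says that $|\ip y{v_1}|\ge\kappa$ and $\norm y\le\lambda_1-\kappa$. Since $2\beta_1\ge\lambda_1^2$, both $|z_1|$ and $2\beta_1-r$ are at least $\mu\kappa$. Since $r\le|z_1|+\lambda_2\norm y$, their sum is at least $\lambda_1(\lambda_1-\lambda_2)\ge\mu^2$. Their product is therefore at least $\mu^3\kappa/2$. As $J$ is bounded for $r\le2\beta_1$, we get $W(t_*)\ge c_1\rho/\eta$ for a constant $c_1>0$.

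\emph{Step 2: The potential rises and stays near $1$.} For $z$ in the range of $A$,
\[
|z_1|=\norm{v_1v_1^\top z},\qquad\sum_{i=1}^M\frac{z_i^2}{2\beta_i}=z^\top(I-\eta A/2)(A+P_p)^{-2}z.
\]
By Facts~\ref{fact:phi} and~\ref{fact:eig}, these formulas make $W$ a Lipschitz function of $p\in\Gamma\cap N$ and of $z$ in any bounded subset of $\R^D$, uniformly in $\eta$. If $W(t)>0$, then $r(t)<2\beta_1=O(1)$. So \eqref{eq:near} and Theorem~\ref{thm:quad} give $W(t)\le1$ and
\begin{equation}\label{eq:noisy}
W(t+1)\ge W(t)+c\min\{W(t),\eta\}\,\bigl(1-W(t)\bigr)-C\rho.
\end{equation}
Let $\epsilon\in(0,1/4)$ be a constant, depending only on $\mu$ and $\zeta$, to be fixed in Step 3. There are two cases.
\begin{itemize}
\item Suppose $c_1\rho/\eta\le W(t)\le1-\epsilon$. Then $\min\{W(t),\eta\}/\rho\ge\min\{c_1/\eta,\eta/\rho\}$, which is as large as we wish. Half of the gain in \eqref{eq:noisy} absorbs the error. Since $\min\{W,\eta\}\ge\eta W$, we get $W(t+1)\ge(1+c\epsilon\eta/2)W(t)$.
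\item Suppose $W(t)>1-\epsilon$. Then $W(t+1)\ge1-\epsilon-C\rho\ge1-2\epsilon$.
\end{itemize}
Thus $W(t)\ge c_1\rho/\eta$ throughout, so \eqref{eq:near} always applies. Moreover, $W(t)\ge1-2\epsilon$ at every step from some $t_*+O(\ell/\eta)$ onwards.

\emph{Step 3: Alignment.} At those steps, $|r/\beta_1-1|\le\sqrt{2\epsilon}$ by Theorem~\ref{thm:quad}. For $2\le i\le M$ we then have
\[
\frac{m_i}r=\frac{2\lambda_i^2}{\lambda_1^2}-1+O(\sqrt\epsilon+\eta),\qquad\frac{\mu^2}{\zeta^2}\le\frac{\lambda_i^2}{\lambda_1^2}\le1-\frac{\mu^2}{\zeta^2}.
\]
Fix $\epsilon$ so that $|m_i|/r\le1-\mu^2/\zeta^2$ for small $\eta$. Let $z^\perp=(I-v_1v_1^\top)z$. The projection $v_1v_1^\top$ changes by $O(\eta\rho^2)$ per step, so \eqref{eq:S} and \eqref{eq:near} give
\[
\norm{z^\perp(t+1)}\le(1-\mu^2/\zeta^2)\norm{z^\perp(t)}+O(\rho).
\]
After $O(\ell)$ further steps, that is, from some $t_a=O(\ell/\eta)$ onwards, we have $z^\perp=O(\rho)$ and $r=\Theta(1)$. Hence $u=\pm v_1+O(\rho)$. The claims on coordinates follow from $\ip{x-p}{v_i}=\eta\rho z_i/\lambda_i$. The claims on angles follow because $g=u+O(\eta\rho)$, and because the top eigenprojections of $\nabla^2L(x)$ and $A$ differ by $O(d)=O(\eta\rho)$.

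\emph{Step 4: Tracking the limiting flow.} Let $b=-\frac12\partial\Phi\,\nabla\lambda_1(\nabla^2L)$. This vector field is Lipschitz on $N$, and \eqref{eq:ode} reads $\dot X=b(X)$. By Fact~\ref{fact:eig}, $b(p)=-\frac12P_p\nabla^3L(p)[v_1,v_1]$. For $t\ge t_a$, substitute $u=\pm v_1+O(\rho)$ and $d=O(\eta\rho)$ in \eqref{eq:p}. Since $\rho\le\eta$,
\[
p(t+1)=p(t)+\eta\rho^2\bigl(b(p(t))+O(\eta)\bigr).
\]
The sequence $X(\eta\rho^2t)$ satisfies the same relation. For $t_*\le t\le t_a$, both sequences are within $O(\eta\ell+\eta\rho^2t_a)=O(\eta\ell)$ of $X(0)$, by \eqref{eq:near}. Gr\"onwall's inequality with $s=\eta\rho^2$, together with $d=O(\eta\rho)$, gives
\[
\norm{x(t)-X(\eta\rho^2t)}=O(\eta\ell)\qquad\text{for }t_*\le t\le\min\{\bar t,\tend-1\}.
\]
If $\bar t<\tend$, this puts $x(\bar t)$ in $K^{h/2}$. Then $x(\bar t+1)\in K^h$ by \eqref{eq:nojump}, contradicting maximality. So $\bar t=\tend$. Finally, the last step moves $x$ by $O(\eta\rho)$, and $X(T)-X(\eta\rho^2(\tend-1))=O(\eta\rho^2)$. This gives the bound at $t=\tend$.
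\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
For $\rho\le\eta$ we have $\ell\le2\ln(1/\rho)$ and $(\eta+\rho)\ell\le2\eta\ell$. So Theorem~\ref{thm:one} applies, with $T'$ enlarged if necessary, and gives Phase I. Its part (b) and Assumption~\ref{as:nondeg} supply the hypotheses of Theorem~\ref{thm:two}. Its part (c) covers any steps between $T_1\ell/\eta$ and $t_*$. Since $\rho^2\ell$ is small, $t_a\le\tend$. Theorem~\ref{thm:two} therefore gives all the claims of Phase II.
\end{proof}

\end{document}
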